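\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Mid}{mid}

\title{Sharp Rates for GMM under Approximate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing a moment function by a numerical approximation changes the GMM estimator. We give sharp bounds on this change in quadratic mean, allowing the approximation to be discontinuous. With the inverse sample covariance as scaling matrix, two-step GMM is efficient in quadratic mean under moments of order $12/5$, and this exponent cannot be lowered. Continuous updating needs moments of order $2$ only. We also construct an efficient estimator whose change is at most proportional to the approximation error, for every sample size.
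\end{abstract}

\noindent \textbf{Keywords}: GMM; Approximate Constraint; Efficiency Bound; Self-Normalization.

\section{Introduction}

Consider an i.i.d.\ sample $X_1,\dots,X_n$ with law $\mu$ and a parameter $\theta_0$ determined by the equations
\begin{equation}\label{eq0} \int \Phi(\theta_0,x)\,d\mu(x)=0. \end{equation}
The standard estimators of $\theta_0$ are the two-step generalized method of moments (GMM) of Hansen (1982) and the continuous updating estimator (CUE) of Hansen et al.\ (1996). Often $\Phi$ must be computed by quadrature, by simulation or by an iterative solver. The statistician then works with a function $\Phi_m$ at some distance $\varphi_m^{-1}$ from $\Phi$, and obtains an estimator $\hat\theta_m$ instead of the intended $\hat\theta$.

For both procedures, Rochet (2010, Theorem 4.1 and Corollary 4.2) proved that
\begin{equation}\label{rochet} n\,\E\|\hat\theta_m-\hat\theta\|^2=O(n\varphi_m^{-2})+o(1). \end{equation}
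This requires moments of order $12$ for $\Phi$ and for the error, convergence of the gradient of $\Phi_m$ at the rate $\varphi_m^{-1}$, and high-level conditions on the scaling matrix. Related work mostly concerns convergence in probability or in law. McFadden (1989) and Pakes and Pollard (1989) obtain asymptotic normality with simulated, possibly discontinuous moments. Dub\'e et al.\ (2012) bound the effect of a solver's tolerance in demand estimation, and Kristensen and Salani\'e (2017) give higher-order expansions of approximate estimators. Rochet (2012) proves a version of \eqref{rochet} in probability for generalized empirical likelihood, with moments of order $4$ and two derivatives of $\Phi_m$. Armstrong and Koles\'ar (2021) find optimal scaling matrices when the error has order $n^{-1/2}$ and lies in a known set.

We improve on \eqref{rochet} in three ways. First, we remove the condition on the gradient. The cost is an extra term $n^{-1/2}\varphi_m^{-1}$ in the mean squared error, which is unavoidable. Second, we work with the usual scaling matrix under moments of any order $p\ge2$, and find the optimal order of the remainder. For $p=12$, the term $o(1)$ in \eqref{rochet} becomes $o(n^{-15/2})$. The least $p$ that guarantees \eqref{rochet} is $12/5$ for two-step GMM and $2$ for CUE. Third, we introduce an efficient estimator $\check\theta$ such that
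$$ \E\|\check\theta_m-\check\theta\|^2\le C\varphi_m^{-2}\quad\text{for all } n,m. $$
This bound has no remainder, and it needs only moments of order $2$ and no regularity of $\Phi_m$.

Section \ref{sec2} lists the assumptions on the model and Section \ref{sec3} defines the estimators. The results are stated in Section \ref{sec4} and proved in the Appendix.

\section{The model}\label{sec2}

Let $\Phi:\Theta\times\mathcal X\to\R^k$, with $\Theta\subset\R^d$ and $k\ge d$. We use $\|.\|$ for Euclidean and operator norms. We write $\|a\|_W^2=a^tWa$ for a matrix $W$, and $\|f\|_{\mathcal S}=\sup_{\theta\in\mathcal S}\|f(\theta)\|$ for a set $\mathcal S$. Derivatives are taken in $\theta$. Fix $p\ge2$.
\begin{itemize}
\item \textbf{Assumption 1:} $\Theta$ is compact and each $\Phi(.,x)$ is continuous. Equation \eqref{eq0} has exactly one solution $\theta_0$, and $\Theta$ contains a closed ball $\N$ of positive radius centered at $\theta_0$.
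\item \textbf{Assumption 2:} Each $\Phi(.,x)$ is $C^2$ on $\N$. There is a function $\kappa\ge1$ with $\int\kappa^p d\mu<\infty$ such that $\|\Phi(.,x)\|_\Theta$, $\|\nabla\Phi(.,x)\|_\N$ and $\|\nabla^2\Phi(.,x)\|_\N$ are at most $\kappa(x)$.
\item \textbf{Assumption 3:} The matrix $D=\int\nabla\Phi(\theta_0,.)d\mu\in\R^{d\times k}$ has rank $d$, and the covariance matrix $V(\theta)$ of $\Phi(\theta,X_1)$ is invertible for all $\theta\in\Theta$.
\end{itemize}
For $p=12$, these conditions are all part of the framework of Rochet (2010, Section 4). Put $V=V(\theta_0)$. The efficiency bound is $B=[DV^{-1}D^t]^{-1}$, see Chamberlain (1987). With $\mu_n$ the empirical measure, let
$$ g(\theta)=\int\Phi(\theta,.)\,d\mu_n,\qquad \theta_n^*=\theta_0-BDV^{-1}g(\theta_0). $$

\begin{definition} An estimator $\bar\theta$ is \textit{efficient in quadratic mean} if $n\E\|\bar\theta-\theta_n^*\|^2\to0$.
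\end{definition}
Such an estimator is asymptotically Gaussian with covariance $B$. It also satisfies $n\var(\bar\theta)\to B$, which is the criterion used in Rochet (2010) and which does not follow from convergence in law.

\section{Estimation of the parameter}\label{sec3}

\subsection{Generalized method of moments}

Let $\hat V(\theta)=\int\Phi(\theta,.)\Phi^t(\theta,.)d\mu_n-g(\theta)g^t(\theta)$ and $\hat W(\theta)=\hat V(\theta)^{-1}$. Two-step GMM starts from a minimizer $\tilde\theta$ of $\|g(\theta)\|$. The two-step estimator and the CUE minimize over $\Theta$ the respective contrasts
$$ \|g(\theta)\|^2_{\hat W(\tilde\theta)}\qquad\text{and}\qquad\|g(\theta)\|^2_{\hat W(\theta)}. $$
Ties are broken in any measurable way. If a matrix to be inverted is singular, the estimator may be any point of $\Theta$.

\subsection{Midpoint estimation}

A minimizer can jump under a small perturbation of the contrast. Level sets behave better, because a perturbed level set lies between two nearby level sets of the original contrast. This suggests averaging over the level.

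\begin{definition} For a bounded nonempty set $\mathcal S\subset\R^d$, let $\mathrm{ctr}(\mathcal S)$ be the point with coordinates $\frac12(\sup_{\theta\in\mathcal S}\theta_j+\inf_{\theta\in\mathcal S}\theta_j)$. The \textit{midpoint} of a function $q:\Theta\to[0,\infty)$ is
$$ \Mid(q)=\int_0^1\mathrm{ctr}\big(\{\theta\in\Theta:\ q(\theta)\le\inf q+s\}\big)\,ds. $$
The \textit{midpoint estimator} is $\check\theta=\Mid(q)$, where
$$ q(\theta)=\sqrt n\,\min\big\{1,\ \|g(\theta)\|_{[\hat V(\theta)+I/n]^{-1}}\big\}. $$
\end{definition}
This estimator uses no derivative and no tuning parameter. Replacing a minimizer by a stable center is an idea from online convex optimization, where Sellke (2019) uses a functional Steiner point and Argue et al.\ (2019) use the Steiner point of a level set. In econometrics, Andrews and Mikusheva (2022) propose bagging and quasi-Bayes averaging as Lipschitz alternatives to GMM under weak identification.

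\section{Robustness to an approximate constraint}\label{sec4}

Let $(\Phi_m)$ be a sequence of possibly random functions from $\Theta\times\mathcal X$ to $\R^k$. A subscript $m$ indicates that a quantity is computed with $\Phi_m$ in place of $\Phi$. We assume that all estimators are measurable and that the minima defining $\tilde\theta_m$ and $\hat\theta_m$ are attained. The second condition below is optional.
\begin{itemize}
\item \textbf{Assumption 4:} $\|\Phi_m(.,x)-\Phi(.,x)\|_\Theta\le\kappa_m(x)$ for all $x$, where $(\Phi_m,\kappa_m)$ is independent of the sample and $\E\int\kappa_m^2d\mu\le\varphi_m^{-2}$.
\item \textbf{Assumption 5:} For all $x$, $\Phi_m(.,x)-\Phi(.,x)$ is $\kappa_m(x)$-Lipschitz on $\N$.
\end{itemize}
Constants and remainders in the upper bounds do not depend on the approximation. Define
$$ \beta=\frac{3p}4-\frac12,\qquad \alpha=\min\Big\{\frac{5p}6-1,\ \beta\Big\}. $$
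Thus $\beta\ge1$ always, $\alpha\ge1$ if and only if $p\ge12/5$, and $\alpha=\beta$ if and only if $p\ge6$.

\begin{theorem}[Robustness of two-step GMM]\label{rGMM} Under Assumptions 1 to 4, the two-step estimators satisfy
\begin{equation}\label{rough} \E\|\hat\theta_m-\hat\theta\|^2\le C\big(\varphi_m^{-2}+n^{-1/2}\varphi_m^{-1}\big)+o(n^{-\alpha}). \end{equation}
Under Assumptions 1 to 5,
\begin{equation}\label{smooth} \E\|\hat\theta_m-\hat\theta\|^2\le C\varphi_m^{-2}+o(n^{-\alpha}). \end{equation}
In both cases, $\hat\theta_m$ is efficient in quadratic mean if $p\ge12/5$ and $n/\varphi_m^2\to0$.
\end{theorem}

\begin{theorem}[Robustness of CUE]\label{rCUE} For the CUE, \eqref{rough} and \eqref{smooth} hold under the same respective assumptions, with $\beta$ in place of $\alpha$. For every $p\ge2$, $\hat\theta_m$ is efficient in quadratic mean if $n/\varphi_m^2\to0$.
\end{theorem}

The next result shows that the two leading terms of \eqref{rough}, the remainder in \eqref{smooth} and the exponent $12/5$ are optimal. All the examples have $d=1$ and $k=2$, satisfy Assumptions 1 to 3, and use nonrandom approximations that are $C^\infty$ in $\theta$.

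\begin{theorem}[Optimality of the bounds]\label{lower} \
\begin{description}
\item i) There are a Gaussian linear model and $c>0$ with the following property. For all large $n$ and every value $\varphi_m\ge2$, some $\Phi_m$ satisfying Assumption 4 gives, for both procedures,
$$ \E\|\hat\theta_m-\hat\theta\|^2\ge c\big(\varphi_m^{-2}+n^{-1/2}\varphi_m^{-1}\big). $$
\item ii) Let $p\ge2$ and let $a_n>0$ tend to zero. There are a model, approximations satisfying Assumptions 4 and 5, and sample sizes $n=n_m\to\infty$, for which the two-step estimators satisfy
$$ \frac{\E\|\hat\theta_m-\hat\theta\|^2}{\varphi_m^{-2}+a_nn^{-\alpha}}\longrightarrow\infty. $$
The same statement holds for the CUE with $\beta$ in place of $\alpha$.
\item iii) If $2\le p<12/5$, the two-step example in ii) can be chosen so that $n/\varphi_m^2\to0$, while $n\E\|\hat\theta_m-\hat\theta\|^2\to\infty$ and $n\var(\hat\theta)\to\infty$.
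\end{description}
\end{theorem}

In the example for \textit{iii)}, a single observation of size $n^{5/6}$ makes the scaling matrix nearly ignore one equation, and the second step moves to a spurious solution of the other. The probability of such an observation is about $n^{1-5p/6}$, which equals $1/n$ at $p=12/5$. The limit law of the estimator is unaffected.

The threshold is caused by the degeneracy of $\hat W$ on rare events. Rochet (2010) allows an arbitrary estimator of $V(\theta)^{-1}$, under conditions that exclude this behavior. In that setting, two moments are enough.
\begin{itemize}
\item \textbf{Assumption 6:} For some constant $K$, with probability $1-o(n^{-1})$, $K^{-1}I\le\hat W\le KI$ on $\Theta$ and $\hat W$ is $K$-Lipschitz on $\N$. Moreover $\|\hat W_m-\hat W\|_\Theta\le L_m$, where $\E L_m^2\le K\varphi_m^{-2}$. For the CUE we also ask that, on the same event, $\hat W$ be $C^2$ on $\N$ with $\|\nabla^2\hat W\|_\N\le K$, and $\hat W_m-\hat W$ be $L_m$-Lipschitz on $\N$.
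\end{itemize}

\begin{corollary}[Other scaling matrices]\label{other} Let $\hat W(.)$ and $\hat W_m(.)$ be arbitrary random symmetric matrices. If Assumptions 1 to 6 hold with $p=2$, then \eqref{rochet} holds for two-step GMM and for the CUE.
\end{corollary}
By Markov's inequality, Assumption 6 follows from Assumption 8 of Rochet (2010), together with his Assumption 9 for the CUE. The corollary thus contains both of his robustness results.

Finally, the midpoint estimator avoids both the term $n^{-1/2}\varphi_m^{-1}$ and the remainder.

\begin{theorem}[Robustness of the midpoint estimator]\label{rMID} If Assumptions 1 to 4 hold with $p=2$, there is a constant $C$ such that
$$ \E\|\check\theta_m-\check\theta\|^2\le C\varphi_m^{-2}\quad\text{for all } n\ge1\text{ and all } m. $$
The estimator $\check\theta$ is efficient in quadratic mean, and so is $\check\theta_m$ if $n/\varphi_m^2\to0$.
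\end{theorem}
No consistent procedure has a better rate. In a location model, $\Phi_m(\theta,.)=\Phi(\theta+\varphi_m^{-1},.)$ is an exact constraint for the value $\theta_0-\varphi_m^{-1}$, so the distance between the two estimators tends to $\varphi_m^{-1}$ as $n\to\infty$.

\section{Appendix}

Assumptions 1 to 4 are in force, and $c,C$ denote positive constants depending only on the model. We argue conditionally on $(\Phi_m,\kappa_m)$ and put $\varepsilon^2=\int\kappa_m^2d\mu$. The final bounds follow from $\E\varepsilon^2\le\varphi_m^{-2}$ and $\E\varepsilon\le\varphi_m^{-1}$. Set
$$ T^2=\int\kappa^2d\mu_n\ge1,\qquad \Delta=\int\kappa_m\,d\mu_n,\qquad \omega^2=\int\kappa_m^2d\mu_n. $$
Then $\|g_m-g\|_\Theta\le\Delta\le\omega$, $\E\omega^2=\varepsilon^2$, $\E\Delta\le\varepsilon$ and $\var\Delta\le\varepsilon^2/n$. In particular,
\begin{equation}\label{U} \E(U\Delta^2)\le2\varepsilon^2(\E U+1)\quad\text{for every random variable } 0\le U\le n. \end{equation}
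For $u\in\R^k$, let $\sigma_\theta(u)$ and $\sigma_{m,\theta}(u)$ be the empirical standard deviations of $u^t\Phi(\theta,.)$ and $u^t\Phi_m(\theta,.)$, so that $\|a\|_{\hat W(\theta)}=\sup_{u\ne0}u^ta/\sigma_\theta(u)$. For $\|u\|=1$, Minkowski's inequality gives
\begin{equation}\label{sigma} \sigma_\theta(u)\le T,\quad |\sigma_{m,\theta}(u)-\sigma_\theta(u)|\le\omega,\quad |\sigma_\theta(u)-\sigma_{\theta_0}(u)|\le CT\|\theta-\theta_0\|. \end{equation}
For $\theta\notin\N$, the last inequality follows from the first.

\subsection{Technical lemmas}

Write $\kappa_i=\kappa(X_i)$ and $M=\max\{1,\kappa_1/\sqrt n,\dots,\kappa_n/\sqrt n\}$, and define
$$ \rho=1+\sum_{i=1}^n\min\Big\{1,\frac{\kappa_i^2}n\Big\}+\Big\|\sum_{i=1}^n\frac{\Phi(\theta_0,X_i)}{\sqrt n}\one_{\{\kappa_i\le\sqrt n\}}\Big\|,\qquad r=\frac\rho{\sqrt n}. $$
The first lemma is a version of the principle that self-normalized sums have light tails, for which see Gin\'e et al.\ (1997).

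\begin{lemma}\label{self} Fix $b\ge0$ and $c_0>0$.
\begin{description}
\item i) $\E(\rho^b\mid X_1)$ is bounded by a constant $C_b$, and $\E(\rho^bM^p\one_{\{M>1\}})=o(n^{1-p/2})$.
\item ii) The sequence $\rho^bT^2$ is uniformly integrable, and $\E(\rho^bT^p\one_{\{T^2r>c_0\}})=o(n^{1-p/2})$.
\item iii) If $r\le1/2$, then $|u^tg(\theta_0)|\le2r(\sigma_{\theta_0}(u)+\|u\|)$ for all $u$. In particular $\|g(\theta_0)\|\le4Tr$.
\end{description}
\end{lemma}

\noindent\textit{Proof.} In both sums defining $\rho$, the terms are i.i.d., bounded by $1$, and have mean and second moment $O(1/n)$. For the mean in the second sum, use \eqref{eq0}. A real variable with $|\xi|\le1$ satisfies $\E e^\xi\le\exp(\E\xi+\E\xi^2)$. Applying this to each coordinate and its opposite shows that both sums have bounded moments of every order, also after deleting the term $i=1$. This deletion changes $\rho$ by at most $2$, which proves the first claim. By exchangeability,
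$$ \E(\rho^bM^p\one_{\{M>1\}})\le n^{1-p/2}\,\E(\rho^b\kappa_1^p\one_{\{\kappa_1>\sqrt n\}})\le C_b\,n^{1-p/2}\int_{\kappa>\sqrt n}\kappa^pd\mu, $$
and \textit{i)} follows.

Next, $T^2\le\rho M^2$. So $\rho^bT^2\le\rho^{b+1}+\rho^{b+1}M^p\one_{\{M>1\}}$, where the first term is bounded in $L^2$ and the second tends to zero in $L^1$. This gives uniform integrability. In the second claim of \textit{ii)}, the contribution of $\{M>1\}$ is controlled by \textit{i)}. On $\{M=1\}$ we have $T^2\le\rho$, and $T^2r>c_0$ forces $\rho^2>c_0\sqrt n$. This contribution decays faster than any power of $n$.

At most $\rho\le\rho^2$ indices satisfy $\kappa_i>\sqrt n$. The Cauchy--Schwarz inequality on these indices gives
$$ |u^tg(\theta_0)|\le r\Big(\int(u^t\Phi(\theta_0,.))^2d\mu_n\Big)^{1/2}+r\|u\|\le r\big(\sigma_{\theta_0}(u)+|u^tg(\theta_0)|+\|u\|\big), $$
which yields \textit{iii)}. \hfill$\square$

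\begin{lemma}\label{events} After shrinking $\N$, the following holds for some $\lambda>0$.
\begin{description}
\item i) The event $\mathcal V_n=\{\hat V(\theta)\ge4\lambda^2I\text{ for all }\theta\in\Theta\}$ satisfies $\Pb(\mathcal V_n^c\mid X_1)\le Ce^{-cn}$.
\item ii) There is an event $\Omega_n\subset\mathcal V_n$ with $\Pb(\Omega_n^c)=o(n^{1-p})$, on which $r\le1/2$, $T^2\le n$, $\|\nabla^2g\|_\N\le C$ and
\begin{equation}\label{ident} \|\theta-\theta'\|\le C\|g(\theta)-g(\theta')\|\quad\text{if }\theta,\theta'\in\N\text{ or if }\theta'=\theta_0. \end{equation}
\end{description}
\end{lemma}

\noindent\textit{Proof.} For $\|u\|=1$, let $f_{\theta,u}(x,x')=\min\{1,[u^t(\Phi(\theta,x)-\Phi(\theta,x'))]^2\}$. Then
$$ n\sigma^2_\theta(u)\ge\frac12\sum_{1\le l\le(n-1)/2}f_{\theta,u}(X_{2l},X_{2l+1}). $$
Each $f_{\theta,u}$ has positive mean by Assumption 3. By monotone convergence, so does its infimum over a small neighborhood of $(\theta,u)$. Cover the compact set of pairs $(\theta,u)$ by finitely many such neighborhoods, and apply Hoeffding's inequality to each infimum. As $X_1$ does not appear in the sum, this proves \textit{i)}.

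For $|f|\le\kappa$ and $\eta>0$ we have the estimate, which goes back to Baum and Katz (1965),
\begin{equation}\label{BK} \Pb\Big(\Big|\int f\,d(\mu_n-\mu)\Big|>\eta\Big)=o(n^{1-p}). \end{equation}
To check it, split $f$ according to whether $\kappa\le\sqrt n$. The centered average of the truncated part is $n^{-1/2}$ times a variable with bounded moments of every order, as in Lemma \ref{self}. The other part has mean $o(1)$ and empirical mean at most $n^{-1/2}\rho M\one_{\{M>1\}}$ in absolute value. Markov's inequality and Lemma \ref{self} \textit{i)} give \eqref{BK}.

By continuity and compactness, the coordinates of $\Phi(\theta,.)$, $\theta\in\Theta$, and of $\nabla\Phi(\theta,.)$, $\theta\in\N$, are covered by finitely many brackets of arbitrarily small $L^1$ size, with ends bounded by $\kappa$ (van der Vaart (1998), Example 19.8). So for each $\eta>0$, with $F=\E g$, we have $\|g-F\|_\Theta+\|\nabla g-\nabla F\|_\N\le\eta$ with probability $1-o(n^{1-p})$. Shrink $\N$ so that $\|\nabla F-D\|_\N$ is less than half the least singular value of $D$. For small $\eta$, this gives \eqref{ident} on $\N$. Outside $\N$, $\|F\|$ is bounded away from zero, which gives the other case. The bound on $\nabla^2g$ follows from \eqref{BK} with $f=\kappa$. The bounds on $r$ and on $T^2\le\rho M^2$ follow from Lemma \ref{self} \textit{i)} and Markov's inequality. \hfill$\square$

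\begin{lemma}\label{loc} On $\Omega_n\cap\{\omega\le\lambda\}$, we have $\|\tilde\theta_m-\theta_0\|\le C(Tr+\Delta)$ and
$$ \|\hat\theta_m-\theta_0\|\le\begin{cases} C(Tr+T\Delta)&\text{for the CUE,}\\ C(Tr+T^3r^2+T\Delta)&\text{for two-step GMM.}\end{cases} $$
On $\Omega_n$, the same bounds hold for $\tilde\theta$ and $\hat\theta$ with $\Delta=0$.
\end{lemma}

\noindent\textit{Proof.} Since $\Theta$ is bounded, we may assume $Tr\le1$. By \eqref{ident} and Lemma \ref{self} \textit{iii)},
\begin{equation}\label{dist} \|\theta-\theta_0\|\le C(\|g_m(\theta)\|+Tr+\Delta),\quad\theta\in\Theta. \end{equation}
The first claim follows, because $\|g_m(\tilde\theta_m)\|\le\|g_m(\theta_0)\|\le4Tr+\Delta$. By \eqref{sigma}, for every $\theta$,
$$ \lambda\|u\|\le\sigma_{m,\theta}(u)\le CT\|u\|,\qquad \sigma_{\theta_0}(u)\le C(1+T\|\theta-\theta_0\|)\,\sigma_{m,\theta}(u). $$
Together with Lemma \ref{self} \textit{iii)}, this gives
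$$ \|a\|\le CT\|a\|_{\hat W_m(\theta)},\qquad \|g_m(\theta_0)\|_{\hat W_m(\theta)}\le C\big[(1+T\|\theta-\theta_0\|)r+\Delta\big]. $$
Compare the contrast at $\hat\theta_m$ with its value at $\theta_0$. For the CUE, the last bound with $\theta=\theta_0$ gives $\|g_m(\hat\theta_m)\|\le CT(r+\Delta)$. For two-step GMM, the choice $\theta=\tilde\theta_m$ gives $\|g_m(\hat\theta_m)\|\le CT(r+T^2r^2+\Delta)$. Conclude with \eqref{dist}. The exact estimators correspond to $\kappa_m=0$. \hfill$\square$

\medskip
The next lemma takes the place of Lemma 5.2 of Rochet (2010). It also relies on the curvature of the exact contrast, but it does not differentiate the perturbation and it allows the curvature to be small.

\begin{lemma}\label{stab} Let $\mathcal B$ be an open ball and let $K,t\ge1$. Let $\gamma,e$ be maps from $\mathcal B$ to $\R^k$, and let $H$ and $G=H+\Gamma$ be maps from $\mathcal B$ to symmetric matrices with eigenvalues in $[K^{-1},K]$. Suppose that $\gamma$ and $H$ are $C^2$ and that, on $\mathcal B$,
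$$ \|\nabla^2\gamma\|\le K,\quad \|\nabla H\|\le Kt,\quad \|\nabla^2H\|\le Kt^2,\quad \|e\|\le\delta,\quad \|\Gamma\|\le\xi, $$
and $\|\theta-\theta'\|\le Kt\|\gamma(\theta)-\gamma(\theta')\|$. Let $\theta_1$ minimize $\|\gamma\|_H^2$ and $\theta_2$ minimize $\|\gamma+e\|_G^2$ on $\mathcal B$, with $\|\gamma(\theta_1)\|\le a$. There are $c,C>0$, depending only on $K$, such that $t^2a\le c$ implies
$$ \|\theta_2-\theta_1\|^2\le Ct^2\big[\delta^2+a^2\xi^2+a\|e(\theta_2)-e(\theta_1)\|+a^2\|\Gamma(\theta_2)-\Gamma(\theta_1)\|\big]. $$
\end{lemma}

\noindent\textit{Proof.} Subscripts denote values at $\theta_1$ and $\theta_2$. Put $h=\theta_2-\theta_1$, $v=\gamma_2-\gamma_1$ and $w=e_2-e_1$. Expanding $\|\gamma_2+e_2\|^2_{G_2}\le\|\gamma_1+e_1\|^2_{G_1}$ gives $\|v+w\|^2_{G_2}\le-R_0-R_1$, where
\begin{align*}
R_0&=2\langle\gamma_1,H_1v\rangle+\langle\gamma_1,(H_2-H_1)\gamma_1\rangle,\\
R_1&=2\langle\gamma_1,(G_2-H_1)v\rangle+2\langle\gamma_1,G_2w\rangle+2\langle e_1,G_2(v+w)\rangle\\
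&\quad+\langle\gamma_1,(\Gamma_2-\Gamma_1)\gamma_1\rangle+\langle2\gamma_1+e_1,(G_2-G_1)e_1\rangle.
\end{align*}
In the Taylor expansion of $R_0$, the term linear in $h$ vanishes by the first order condition at $\theta_1$. Hence, if $t^2a\le1$,
$$ |R_0|\le C(a+a^2t^2)\|h\|^2\le Cat^2\|v\|^2. $$
Both $\|G_2-H_1\|$ and $\|G_2-G_1\|$ are at most $\min\{K,\,2\xi+K^2t^2\|v\|\}$, and $\|w\|\le2\delta$. Therefore
$$ |R_1|\le C\big[at^2\|v\|^2+(a\xi+\delta)\|v\|+\delta^2+a\xi\delta+a\|w\|+a^2\|\Gamma_2-\Gamma_1\|\big]. $$
On the other hand, $\|v+w\|^2_{G_2}\ge K^{-1}(\|v\|^2/2-4\delta^2)$. If $at^2$ is small enough, Young's inequality absorbs the terms containing $v$ into the left side. We conclude with $\|h\|\le Kt\|v\|$. \hfill$\square$

\begin{lemma}\label{mid} Let $q,q':\Theta\to[0,\infty)$, and let $\mathcal K\subset\Theta$ contain $\{q\le\inf q+1\}$ and $\{q'\le\inf q'+1\}$. If $|q-q'|\le\delta$ on $\mathcal K$, then
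$$ \|\Mid(q)-\Mid(q')\|\le\sqrt d\,\min\{1,2\delta\}\,\mathrm{diam}(\mathcal K). $$
\end{lemma}

\noindent\textit{Proof.} Restricting $q$ and $q'$ to $\mathcal K$ changes neither their infima nor their midpoints. In particular $|\inf q-\inf q'|\le\delta$. Fix a coordinate $j$. For $s>0$ let $f(s)=\sup\{\theta_j:\theta\in\mathcal K,\ q(\theta)\le\inf q+s\}$, and define $\bar f$ likewise from $q'$. Then $f$ is nondecreasing and $\bar f(s)\le f(s+2\delta)$, so
$$ \int_0^1(\bar f-f)\le\int_0^1[f(s+2\delta)-f(s)]\,ds=\int_0^{2\delta}[f(s+1)-f(s)]\,ds\le2\delta\,\mathrm{diam}(\mathcal K). $$
Also $|\bar f-f|\le\mathrm{diam}(\mathcal K)$. The same bounds hold after exchanging $q$ and $q'$, or replacing $\theta_j$ by $-\theta_j$. \hfill$\square$

\subsection{Proofs}

\noindent\textbf{Proof of Theorems \ref{rGMM} and \ref{rCUE}:} Put $\iota=0$ if Assumption 5 holds and $\iota=1$ otherwise. Let $h=\hat\theta_m-\hat\theta$, and let $c_0\le\min\{1,\lambda\}$ be a small constant.

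\medskip
\noindent\textit{Step 1.} We show that, on $\Omega_n\cap\{T^2r\le c_0\}$,
\begin{equation}\label{path} \|h\|^2\le C\big[T^2\Delta^2+\omega^2+\iota\,r(T^2\Delta+\omega)\big]. \end{equation}
If $\omega>c_0$, this holds because $\Theta$ is bounded. If $\omega\le c_0$ and $\Delta>r$, it follows from Lemma \ref{loc}. So assume $\omega\le c_0$ and $\Delta\le r$. In the rest of this step, constants do not depend on $c_0$. By Lemma \ref{loc}, all the estimators lie in an open ball $\mathcal B$ with center $\theta_0$ and radius $CTr\le Cc_0/T$. For small $c_0$, $\mathcal B\subset\N$.

Let $A=\hat V(\theta_0)^{-1/2}$, so that $T^{-1}I\le A\le(2\lambda)^{-1}I$, and define
$$ \gamma=Ag,\qquad e=A(g_m-g),\qquad S=A\hat VA,\qquad S_m=A\hat V_mA. $$
By Lemma \ref{events}, $\gamma$ satisfies the conditions of Lemma \ref{stab} with $t=T$. Moreover $\|e\|\le C\Delta$, and $\|\gamma(\theta_0)\|\le Cr$ by Lemma \ref{self} \textit{iii)}. Since $S(\theta_0)=I$, \eqref{sigma} shows that $S$ and $S_m$ have eigenvalues in $[1/2,2]$ on $\mathcal B$, for small $c_0$. Consequently $\|\gamma(\hat\theta)\|\le2\|\gamma(\theta_0)\|\le Cr$ for both procedures.

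The matrix $S$ is the empirical covariance of $A\Phi(\theta,.)$. After centering, this function has $L^2(\mu_n)$ norm at most $\sqrt{2k}$ on $\mathcal B$, and its first two derivatives have norm at most $CT$. The function $A(\Phi_m-\Phi)(\theta,.)$ has norm at most $C\omega$. The product rule and the Cauchy--Schwarz inequality give, on $\mathcal B$,
$$ \|\nabla S\|\le CT,\qquad \|\nabla^2S\|\le CT^2,\qquad \|S_m-S\|\le C\omega. $$
The same bounds follow for $\nabla S^{-1}$, $\nabla^2S^{-1}$ and $S_m^{-1}-S^{-1}=S_m^{-1}(S-S_m)S^{-1}$. Under Assumption 5, $e$ is $C\Delta$-Lipschitz and $\theta\mapsto A(\Phi_m-\Phi)(\theta,.)$ is $C\omega$-Lipschitz in $L^2(\mu_n)$. In that case $S_m-S$ and $S_m^{-1}-S^{-1}$ are $CT\omega$-Lipschitz.

For the CUE, apply Lemma \ref{stab} with $H=S^{-1}$, $G=S_m^{-1}$ and $a=Cr$. It gives
$$ \|h\|^2\le CT^2\big[\Delta^2+r^2\omega^2+r\Delta+r^2\omega\big], $$
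and, under Assumption 5,
$$ \|h\|^2\le CT^2\big[\Delta^2+r^2\omega^2+(r\Delta+Tr^2\omega)\|h\|\big]. $$
As $T^2r\le1$, these imply \eqref{path} with $\iota=1$ and $\iota=0$ respectively.

For two-step GMM, first apply Lemma \ref{stab} to $g$ and $g_m-g$, with $H=G=I$, $t=1$ and $a=4Tr\le4c_0$. It gives $\|\tilde\theta_m-\tilde\theta\|^2\le C(\Delta^2+\iota Tr\Delta)$. Then apply it to $\gamma$ and $e$, with $t=T$ and the constant matrices $H=S(\tilde\theta)^{-1}$ and $G=S_m(\tilde\theta_m)^{-1}$. We may take $\xi=C(\omega+T\|\tilde\theta_m-\tilde\theta\|)$, so
$$ \|h\|^2\le C\big[T^2\Delta^2+T^2r^2\omega^2+T^4r^2\|\tilde\theta_m-\tilde\theta\|^2+T^2r\|e(\hat\theta_m)-e(\hat\theta)\|\big]. $$
The last norm is at most $C\Delta$, and at most $C\Delta\|h\|$ under Assumption 5. Again \eqref{path} follows from $T^2r\le1$.

\medskip
\noindent\textit{Step 2.} On $\Omega_n\cap\{T^2r>c_0\}$, Lemma \ref{loc} and the boundedness of $\Theta$ give
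$$ \|h\|^2\le C(T^2\Delta^2+\omega^2+R),\qquad \|\hat\theta-\theta_0\|^2\le CR, $$
where $R=T^2r^2$ for the CUE and $R=\min\{1,T^6r^4\}$ for two-step GMM. On this event, multiplying by a nonnegative power of $T^2r/c_0$ shows that $R\le CT^pr^{1+p/2}$ for the CUE, and for two-step GMM if $p\ge6$. For two-step GMM with $p\le6$, we have $R\le(T^6r^4)^{p/6}=T^pr^{2p/3}$. By Lemma \ref{self} \textit{ii)}, the expectations of these two bounds on $\{T^2r>c_0\}$ are respectively
$$ n^{-1/2-p/4}\,o(n^{1-p/2})=o(n^{-\beta})\quad\text{and}\quad n^{-p/3}\,o(n^{1-p/2})=o(n^{1-5p/6}). $$
The event $\Omega_n^c$ contributes $o(n^{1-p})$, and $p-1\ge\beta$.

\medskip
\noindent\textit{Step 3.} We have $\E\omega^2=\varepsilon^2$, and $\E(T^2\Delta^2\one_{\Omega_n})\le C\varepsilon^2$ by \eqref{U}. Moreover $\E(r\omega)\le C\varepsilon/\sqrt n$ by the Cauchy--Schwarz inequality, and
$$ \E(T^2r\Delta\one_{\{T^2r\le1\}})\le\varepsilon\,\E(T^2r)+\E|\Delta-\E\Delta|\le C\varepsilon/\sqrt n. $$
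With Steps 1 and 2, this proves \eqref{rough}, \eqref{smooth} and their versions for the CUE.

\medskip
\noindent\textit{Step 4.} It remains to show that $\hat\theta$ is efficient in quadratic mean. As $T$ and $\rho$ are $O_P(1)$, Lemma \ref{loc} shows that $\tilde\theta$ and $\hat\theta$ are $\sqrt n$-consistent. Uniformly for $\theta,\theta'$ within any fixed multiple of $n^{-1/2}$ from $\theta_0$, we have $\hat V(\theta')=V+o_P(1)$ and $g(\theta)=g(\theta_0)+D^t(\theta-\theta_0)+o_P(n^{-1/2})$. Hence
\begin{equation}\label{LAN} n\|g(\theta)\|^2_{\hat W(\theta')}=J_n+n\|\theta-\theta_n^*\|^2_{B^{-1}}+o_P(1), \end{equation}
where $J_n\ge0$ is $O_P(1)$ and does not depend on $\theta,\theta'$. Comparing the contrast at $\hat\theta$ and at $\theta_n^*$ gives $n\|\hat\theta-\theta_n^*\|^2=o_P(1)$.

Suppose that $p\ge12/5$ in the two-step case. By Lemma \ref{loc} and Step 2, $n\|\hat\theta-\theta_0\|^2$ is at most $C\rho^2T^2$ plus a variable tending to zero in $L^1$. It is therefore uniformly integrable. So is $n\|\theta_n^*-\theta_0\|^2$, which converges in law and has the same mean as its limit. Thus $n\E\|\hat\theta-\theta_n^*\|^2\to0$. By \eqref{rough} and its CUE version, the same holds for $\hat\theta_m$ if $n/\varphi_m^2\to0$. \hfill$\square$

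\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}:} Here $X=(Y,Z)\in\R^2$ and $\theta_0=0$, and bars denote sample means. Let $v_1$ be the sample variance of $Y$. Let $b$ and $v_2$ be the slope and the residual variance in the sample regression of $Z$ on $Y$, with intercept.

\medskip
\noindent\textit{Part i).} Take $(Y,Z)$ standard Gaussian, $\Theta=[-1,1]$ and $\Phi=(\theta+Y,Z)$. Write $\varepsilon=\varphi_m^{-1}$. If $\varepsilon\ge n^{-1/2}$, take $\Phi_m=\Phi+(\varepsilon,0)$, which shifts the estimator by $\varepsilon$ with probability tending to one. Otherwise put $\ell=\varepsilon^{1/2}n^{-1/4}$, so that $\varepsilon\le\ell\le n^{-1/2}$, and take $\Phi_m=\Phi+(0,\varepsilon\sin(\theta/\ell))$. The sample covariance depends neither on $\theta$ nor on $m$, so the two procedures coincide. With $\theta^\circ=b\bar Z-\bar Y$, the approximate contrast is
$$ v_1^{-1}\big(\theta-\theta^\circ-b\varepsilon\sin(\theta/\ell)\big)^2+v_2^{-1}\big(\bar Z+\varepsilon\sin(\theta/\ell)\big)^2. $$
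Consider the event
$$ |\theta^\circ|\le\tfrac12,\quad |b|\le0.1,\quad v_1^{-1},v_2^{-1}\in[0.9,1.1],\quad |\bar Z|\ge2n^{-1/2},\quad |\cos(\theta^\circ/\ell)|\ge\tfrac12. $$
Given $(\bar Z,b,v_1,v_2)$, the variable $\theta^\circ/\ell$ is Gaussian with variance at least $1$. Its squared cosine then has mean at least $(1-e^{-2})/2>1/4$. So the event has probability bounded away from zero for large $n$, uniformly in $\varepsilon$. On it, $\hat\theta=\theta^\circ$. If $|\theta-\theta^\circ|\le\ell/10$, the derivative of the first term of the contrast is at most $0.5\ell$ in absolute value, and that of the second is at least $0.7\ell$. Such a $\theta$ is not a minimizer. Thus $|\hat\theta_m-\hat\theta|^2\ge\ell^2/100$ on the event, which proves \textit{i)}.

\medskip
\noindent\textit{A family of laws.} For \textit{ii)} and \textit{iii)} we use two examples, with
$$ s_m=n_m^{-1/4}\ \text{ in Example A},\qquad s_m=2n_m^{-1/6}\ \text{ in Example B}. $$
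The integers $n_m$ are increasing and satisfy $n_m\ge2^{m^2}$, $a_{n_m}\le4^{-m}$ and $s_1\le1/3$. Put $y_m=n_ms_m$ and $w_m=2^{-m}y_m^{-p}$. Let $\mu$ give mass $w_m$ to each of the points $\pm(y_m,2s_my_m)$, $m\ge1$, and spread the remaining mass uniformly over $\{-1,1\}^2$. This law is centered and has invertible covariance and finite moments of order $p$. Also $\nu:=\E Z^2\le1+8s_1^2<2$.

Take $n=n_m$ and $s=s_m$. Let $\mathcal E_m$ be the event that exactly one observation has $|Y|\ge y_m$, and that this observation has $Y=y_m$. Since $n\Pb(|Y|\ge y_m)\le n\E Y^2/y_m^2\to0$, we have $\Pb(\mathcal E_m)\sim nw_m$. For the same reason, given $\mathcal E_m$, the law of the other observations is within $o(1)$ of $\mu^{\otimes(n-1)}$ in total variation. The stochastic orders below are conditional on $\mathcal E_m$. We have
$$ \bar Y=s+Y',\qquad \bar Z=2s^2+Z',\qquad v_1=ns^2+O_P(1), $$
where $\sqrt n(Y',Z')$ has a nondegenerate Gaussian limit. The variable $Z-2sY$ vanishes at the large observation. Its sample variance therefore tends to $\nu$, and its sample covariance with $Y$ tends to $\E(YZ)$. It follows that
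\begin{equation}\label{slope} v_2=\nu+o_P(1),\qquad \delta:=b-2\bar Y=\frac{\E(YZ)+o_P(1)}{ns^2}-2Y'. \end{equation}
Both examples have the form $\Phi=(\tau+Y,\ f(\tau)+2\tau Y+Z)$ with $\tau=\tau(\theta)$. Such a function has invertible covariance for every $\theta$, and
\begin{equation}\label{norm} \|x\|^2_{\hat W(\theta)}=\frac{x_1^2}{v_1}+\frac{\big(x_2-(2\tau(\theta)+b)x_1\big)^2}{v_2}. \end{equation}
In each example we build two approximations $\Phi^\pm$, with estimators $\hat\theta^\pm$. We take as $\Phi_m$ the one with the larger mean squared distance to $\hat\theta$, so that $\E|\hat\theta_m-\hat\theta|^2\ge\frac14\E|\hat\theta^+-\hat\theta^-|^2$.

\medskip
\noindent\textit{Example A.} Let $\Theta=[-1,1]$, $\tau=\theta$ and $f(\tau)=\tau^2$. With $u=\theta+\bar Y$ and $\zeta=\bar Y^2-\bar Z$, we have $g=(u,u^2-\zeta)$. So $\tilde\theta=-\bar Y$ as soon as $\zeta<1/2$ and $|\bar Y|<1$. Let $\varsigma=1$ for two-step GMM and $\varsigma=-1$ for the CUE, and put $z=u/s$. By \eqref{norm}, the contrast multiplied by $nv_2$ is
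$$ Q(z)=\nu'z^2+(z^2-\zeta'-\delta'z)^2,\qquad \nu'=\frac{\sqrt n\,v_2}{v_1},\quad \zeta'=\varsigma\sqrt n\,\zeta,\quad \delta'=\frac{\varsigma\delta}s. $$
Here $\nu'=\nu+o_P(1)$ and $\delta'=o_P(1)$. Also $\sqrt n\,\zeta=-1-\sqrt nZ'+o_P(1)$. By \eqref{slope}, the pair $(\zeta',\sqrt n\,\delta)$ has a nondegenerate Gaussian limit. For fixed $\eta\in(0,1]$, the event
\begin{equation}\label{eventA} \nu\le\zeta'\le2\nu,\qquad \sqrt n\,|\delta|\le\eta \end{equation}
thus has limiting conditional probability at least $c\eta$. On it, every minimizer of $Q$ satisfies $z^2=\zeta'-\nu/2+o_P(1)$, so that $\nu/4\le z^2<\zeta'$ outside an event of vanishing probability. Since $Q(z)-Q(-z)=4\delta'z(\zeta'-z^2)$, a minimizer must then satisfy $\delta'z\le0$.

Let $\Phi^\pm=\Phi\pm(0,\,2\eta n^{1/4}\one_{\{Y=y_m\}})$. Assumptions 4 and 5 hold with $\varphi_m^{-2}=4\eta^2\sqrt n\,w_m$. The perturbation amounts to changing $Z$ at the large observation. It leaves $\bar Y$ and $v_1$ fixed, changes $\zeta'$ and $\nu'$ by $o_P(1)$, and changes $\sqrt n\,\delta$ by
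$$ \pm2\eta\,n^{3/4}\,\frac{y_m-\bar Y}{nv_1}=\pm2\eta+o_P(1). $$
On the event \eqref{eventA}, the two perturbed values of $\delta'$ therefore have opposite signs. The argument above applies to both perturbed contrasts. It gives $|\hat\theta^+-\hat\theta^-|^2\ge\nu s^2$ with conditional probability at least $c\eta-o(1)$. Now let $\eta=\eta_m\ge1/m$ tend to zero slowly enough for this probability to be at least $c\eta_m/2$. For large $m$,
$$ \E|\hat\theta_m-\hat\theta|^2\ge c\,\eta_m\sqrt n\,w_m=c\,\eta_m2^{-m}n^{-\beta}. $$
Both $\varphi_m^{-2}$ and $a_nn^{-\beta}$ are negligible compared with this. This proves \textit{ii)} for the CUE, and for two-step GMM when $p\ge6$.

\medskip
\noindent\textit{Example B.} Let $\Theta=[-1/2,6]$, $\tau=2\sin(\theta/2)$ and $f(\tau)=\tau^2-\tau^4$. On $\Theta$, $\tau$ takes values in $[-1/2,2]$ and vanishes only at $0$, so Assumptions 1 to 3 hold. We consider two-step GMM. The following statements hold with conditional probability tending to one.

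At $\tau=-\bar Y$ we have $\|g\|=O_P(s^2)$. Hence any first step estimator satisfies $\tau(\tilde\theta)+\bar Y=O_P(s^2)$, and $b':=2\tau(\tilde\theta)+b=O_P(s^2)$ by \eqref{slope}. By \eqref{norm}, the second step contrast is $Q=(\tau+\bar Y)^2/v_1+P(\tau)^2/v_2$, where
$$ P(\tau)=\tau^2-\tau^4+(2\bar Y-b')\tau+(\bar Z-b'\bar Y). $$
The last two coefficients are $2s(1+o_P(1))$ and $2s^2(1+o_P(1))$. Since $f(\tau)\ge\frac34\tau^2$ on $[-1/2,0]$ and $f\ge0$ on $[0,1]$, we get $P\ge s^2/2$ on $[-1/2,1]$. Also $P\le-1$ on $[3/2,2]$. So $Q\ge s^4/8$ on both intervals. Between them $P$ has a root, at which $Q\le4/(ns^2)=s^4/16$. All minimizers therefore satisfy $1<\tau<3/2$. It follows that $\min Q>0$, that the set of minimizers is symmetric about $\theta=\pi$, and that those below $\pi$ lie in $(1,2)$.

Let $\chi:\Theta\to[0,1]$ be a $C^\infty$ function vanishing exactly on $[-1/2,\pi]$, and let $\Phi^\pm=(1\pm n^{-p}\chi(\theta))\Phi$. Assumptions 4 and 5 hold with $\varphi_m^{-1}=Cn^{-p}$. For $\theta>\pi$ we have $\tau>1/4$. So a first step estimator for $\Phi^\pm$ lies below $\pi$, and it is also a first step estimator for $\Phi$. The second step contrast for $\Phi^\pm$ is then $(1\pm n^{-p}\chi)^2Q$, for some $Q$ with the properties above. Hence $\hat\theta^+<2$ and $\hat\theta^->\pi$, which gives
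$$ \E|\hat\theta_m-\hat\theta|^2\ge c\,nw_m\ge c\,2^{-m}n^{1-5p/6}. $$
This proves \textit{ii)} for two-step GMM when $p\le6$.

If $p<12/5$, then $2^{-m}n^{2-5p/6}\to\infty$, because $n\ge2^{m^2}$. So $n\E|\hat\theta_m-\hat\theta|^2\to\infty$, while $n/\varphi_m^2\to0$. Finally $\Pb(\hat\theta>1)\ge c\,2^{-m}n^{1-5p/6}$, and $\E\hat\theta\to0$ because $\hat\theta$ is bounded and consistent. Thus $n\var(\hat\theta)\to\infty$, which proves \textit{iii)}. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{other}:} Constants may now depend on $K$. Fix a small $c_0>0$, and intersect $\Omega_n$ with the event of Assumption 6 and with $\{\|g(\theta_0)\|\le c_0\}$. By \eqref{BK}, the complement has probability $o(n^{-1})$. It suffices to show that $\|\hat\theta_m-\hat\theta\|\le C(\Delta+L_m)$ on this intersection, and we may assume $\Delta+L_m\le c_0$.

Comparing each contrast with its value at $\theta_0$ shows that $\|g\|\le Cc_0$ at all the estimators. By \eqref{ident}, they lie in the interior of $\N$. We use Lemma \ref{stab} with $\gamma=g$, $e=g_m-g$, $t=1$ and $a=Cc_0$, noting that $e$ is $\Delta$-Lipschitz. For the CUE, the choice $H=\hat W$, $G=\hat W_m$ gives the claim. For two-step GMM, the choice $H=G=I$ gives $\|\tilde\theta_m-\tilde\theta\|\le C\Delta$. The claim then follows with $H=\hat W(\tilde\theta)$, $G=\hat W_m(\tilde\theta_m)$ and $\xi=L_m+C\Delta$. \hfill$\square$

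\bigskip
\noindent\textbf{Proof of Theorem \ref{rMID}:} Suppose that $\hat V(\theta)+I/n$ and $\hat V_m(\theta)+I/n$ are both at least $\ell^2I$. Let $\bar\sigma$ and $\bar\sigma_m$ be the norms they define. By \eqref{sigma}, $\bar\sigma\le(1+\omega/\ell)\bar\sigma_m$, and hence
$$ \sup_{u\ne0}\frac{u^tg_m(\theta)}{\bar\sigma_m(u)}\le\Big(1+\frac\omega\ell\Big)\sup_{u\ne0}\frac{u^tg(\theta)}{\bar\sigma(u)}+\frac\Delta\ell. $$
This remains true when both suprema are truncated at $1$, and when $\Phi$ and $\Phi_m$ are exchanged. So, at $\theta$,
\begin{equation}\label{qq} |q_m-q|\le\ell^{-1}\big(\omega\min\{q,q_m\}+\sqrt n\,\Delta\big). \end{equation}

We can always take $\ell=n^{-1/2}$. Then $|q_m-q|\le2n\omega$ on $\Theta$, and Lemma \ref{mid} gives $\|\check\theta_m-\check\theta\|\le Cn\omega$. By exchangeability and Lemma \ref{events} \textit{i)},
$$ \E(\|\check\theta_m-\check\theta\|^2\one_{\mathcal V_n^c})\le Cn^2\,\E\big[\kappa_m^2(X_1)\Pb(\mathcal V_n^c\mid X_1)\big]\le C\varepsilon^2. $$
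The estimators are bounded, so the event $\{\omega>\lambda\}$ also contributes at most $C\varepsilon^2$.

On $\mathcal V_n\cap\{\omega\le\lambda\}$, we can take $\ell=\lambda$. We have $q(\theta_0)\le C\rho$, by Lemma \ref{self} \textit{iii)} if $r\le1/2$, and because $q\le\sqrt n$ otherwise. By \eqref{qq}, $q_m(\theta_0)\le C(\rho+\sqrt n\Delta)$. The set
$$ \mathcal K=\big\{\theta:\ \min\{q(\theta),q_m(\theta)\}\le\max\{q(\theta_0),q_m(\theta_0)\}+1\big\} $$
contains $\theta_0$ and the two level sets of Lemma \ref{mid}. On $\mathcal K$, \eqref{qq} gives
$$ |q_m-q|\le C(\rho\omega+\sqrt n\Delta),\qquad q\le C_1\sqrt n\,(r+\Delta). $$
If $C_1(r+\Delta)<1$, the truncation in $q$ is inactive on $\mathcal K$, so that $\|g\|_{\mathcal K}\le CT(r+\Delta)$. By \eqref{ident},
\begin{equation}\label{diam} \mathrm{diam}(\mathcal K)\le CT(r+\Delta)\quad\text{on }\Omega_n\cap\{\omega\le\lambda\}. \end{equation}
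If $C_1(r+\Delta)\ge1$, this bound is trivial. Lemma \ref{mid} now yields
$$ \|\check\theta_m-\check\theta\|\le C\rho\omega+C\min\{1,\sqrt n\Delta\}\,\mathrm{diam}(\mathcal K)\le C(\rho\omega+\sqrt U\Delta), $$
where $U=\min\{n,\rho^2T^2\}$ on $\Omega_n$ and $U=n$ on $\Omega_n^c$. Lemmas \ref{self} and \ref{events} give $\E U\le C$, so $\E(U\Delta^2)\le C\varepsilon^2$ by \eqref{U}. Also $\E(\rho^2\omega^2)=\E[\kappa_m^2(X_1)\E(\rho^2\mid X_1)]\le C\varepsilon^2$. This proves the inequality of the theorem.

For efficiency, use \eqref{diam} with $\Phi_m=\Phi$. On $\Omega_n$, the set $\{q\le\inf q+1\}$ lies within $CTr$ of $\theta_0$. Hence $n\|\check\theta-\theta_0\|^2\le C(\rho^2T^2+n\one_{\Omega_n^c})$, which is uniformly integrable. Put
$$ q^*(\theta)=\big(J_n+n\|\theta-\theta_n^*\|^2_{B^{-1}}\big)^{1/2}. $$
With probability tending to one, the level sets defining $\Mid(q^*)$ are ellipsoids centered at $\theta_n^*$ and contained in $\Theta$, so that $\Mid(q^*)=\theta_n^*$. They lie within $O_P(n^{-1/2})$ of $\theta_0$. The term $I/n$ does not affect \eqref{LAN}, so $q-q^*=o_P(1)$ uniformly on the ball with center $\theta_0$ and radius $L/\sqrt n$, for each fixed $L$. For large $L$, this ball is an admissible set $\mathcal K$ for $q$ and $q^*$ in Lemma \ref{mid}, with limiting probability as close to one as we wish. Hence $\sqrt n(\check\theta-\theta_n^*)=o_P(1)$, and uniform integrability gives $n\E\|\check\theta-\theta_n^*\|^2\to0$. The claim for $\check\theta_m$ follows from the first part. \hfill$\square$

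\end{document}
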